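# Binary LDPC Sensing Matrices Near the Bound M = 2k: Stable and Fast Recovery at Linear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix that distinguishes all $k$-sparse real signals needs at least $2k$ rows. Algebraic decoding meets this bound but is unstable under noise, while $\ell_1$-minimization cannot approach it with any matrix. This paper shows that sparse binary matrices approach the bound with a stable and fast decoder, when the sparsity is proportional to the signal length $N$. For fixed $0<\kappa<1/2$, $\varepsilon>0$ and $g$, and all large $N$, we construct a $\{0,1\}$ matrix with at most $(2\kappa+\varepsilon)N$ rows, girth larger than $g$, and bounded (irregular) row and column weights. An iterative decoder with $O(N)$ arithmetic operations per iteration converges geometrically to every $\kappa N$-sparse signal, whatever its support, signs and amplitudes. Noise and departures from sparsity are amplified, in $\ell_1$ norm, by a factor independent of $N$. The constants depend on $\kappa$, $\varepsilon$ and $g$ and are very large, so the result is asymptotic.

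**Index Terms**

binary matrix, compressed sensing, girth, LDPC matrix, Singleton bound, stable recovery, strong threshold.

## I. Introduction

Let a signal $x\in\mathbb R^N$ be observed through an $M\times N$ matrix $A$,

$$y=Ax+e, \tag{1}$$

where $e$ is an unknown perturbation. If all $k$-sparse signals are to be distinguished and $2k\le N$, then

$$M\ge 2k. \tag{2}$$

Otherwise some $2k$ columns are dependent, and the dependency splits into two $k$-sparse signals with equal measurements. This is the Singleton bound of coding theory. An ideal sensing matrix would meet (2), tolerate noise, admit a fast decoder, and have only a few ones in each column.

Lu, Li, Kpalma and Ronsin [1] searched for the best binary matrix among the parity-check matrices of LDPC codes. They proposed matrices of girth larger than 4 with the largest possible column weight. In their experiments, a $200\times400$ matrix of this kind recovers random signals with 81 nonzero entries. Their guarantee for all signals, however, rests on the restricted isometry property (RIP) and reaches only $k=O(\sqrt M)$. This leaves open how close an LDPC matrix of girth larger than 4 can come to (2). Expander matrices allow stable and fast recovery when $k$ is a small multiple of $M/\log(eN/M)$ [2], [3]. Independence of columns has been studied for binary matrices [4] and for prescribed zero patterns [5], but independence alone supplies neither stability nor a fast decoder.

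The gap is present for real matrices too. Vandermonde matrices meet (2) with algebraic decoding [6], but are exponentially ill conditioned on clustered supports [7]. Gaussian matrices are stable close to (2) at fixed $k/N$ [8], if one decodes by exhaustive search. With $\ell_1$-minimization [9] and $M=N/2$, the classical Gaussian guarantee for all signals is $k\approx0.089M$ [10]. For any matrix with $N\ge M+2$, that decoder is limited to $k\le(M+1)/3$, by a theorem on centrally symmetric polytopes [11]. Spatial coupling reaches the information-theoretic limit for random signals with a known prior [12], [13], which is an average-case guarantee. Finally, expander codes approach the Singleton bound with linear-time decoding [14], [15], but they count errors in large bundles of coordinates. A signal with $\kappa N$ nonzero entries can touch every bundle.

This paper closes the gap at linear sparsity. Write $\sigma_k(x)_p$ for the $\ell_p$ distance from $x$ to the $k$-sparse vectors. For fixed $\kappa\in(0,1/2)$, $\varepsilon>0$ and $g$, large $N$, and $k=\lfloor\kappa N\rfloor$, Theorem 4 gives a binary LDPC matrix of girth larger than $g$ with $M\le(2\kappa+\varepsilon)N$. Its decoder computes iterates $x^t$, each in $O(N)$ operations, such that

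$$\|x^t-x\|_1\le C\left(2^{-t}\|x\|_1+\sigma_k(x)_1+\|e\|_1\right) \tag{3}$$

for all $x$ and $e$, where $C=C(\kappa,\varepsilon,g)$. To our knowledge, no polynomial-time decoder with such a guarantee near (2) was known, even for dense real matrices. Theorem 5 gives the Euclidean version for a real matrix with some dense rows.

The idea is to cut the signal into cells of constant length, and to let each row meet several cells with very unequal numbers of ones. Almost every row is then dominated by one cell. In a kernel vector, the dominating cell must nearly annihilate that row, and a cell with $j$ nonzero entries can do so for only about $j$ rows. A kernel vector therefore needs about $M$ nonzero entries. We choose the numbers of ones so that this count becomes a local linear inequality, which leads to a local decoder.

Several ingredients are borrowed. Unequal powers and delays enable successive decoding in [16], [17]. Exponential weights are used in sketching in [18]. Lifting a small Tanner graph is the protograph method [19], and spreading the load by an expander comes from [14]. The analysis of the small graph combines a spreading argument of [20] with the net and small-ball method of [21]. The last step of the decoder is a block form of the median iteration in [3].

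Section II constructs the matrix. Section III analyzes its kernel and the decoder in Theorems 1–3, and derives the main results in Theorems 4 and 5. Section IV discusses their scope, and Section V concludes. The longer proofs are in the appendices.

## II. Fundamentals of the Lifted LDPC Matrix

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_0$ counts nonzero entries, and $[n]=\{1,\dots,n\}$.

*Definition 1 (Tanner graph and girth):* The Tanner graph of a nonnegative integer matrix has a variable node for each column and a check node for each row. Each entry gives the number of edges between the corresponding nodes. The girth is the length of a shortest cycle, with two parallel edges counted as a cycle of length 2.

Girth larger than 2 thus means that the matrix is binary. Girth larger than 4 means, in addition, that two columns share at most one row.

### A. Two expanders and a list of weights

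*Fact 1 (Spectral expander [22]):* For every $\lambda>0$ there is an integer $\Delta$ with the following property. For every perfect square $B$, one can construct in polynomial time permutations $\pi_1,\dots,\pi_\Delta$ of $[B]$ such that the operator

$$(Hf)(r)=\frac1\Delta\sum_{i=1}^\Delta f(\pi_i(r))$$

satisfies $\|Hf-\bar f\mathbf 1\|\le\lambda\|f\|$, where $\bar f$ is the mean of $f$.

One takes a fixed power of the Margulis–Gabber–Galil graph. We put $Q=H^{\mathsf T}H$. Both $H$ and $Q$ are doubly stochastic, and $Q$ is symmetric with positive diagonal.

*Fact 2 (Lossless expander [23]):* For every $0<\xi<1$ there are integers $D,F$ and a number $\eta>0$ with the following property. For all large $B$, one can construct in polynomial time a bipartite multigraph with left vertex set $[B]$, left degree $D$, and at most $\xi B$ right vertices. Every left set $T$ with $|T|\le\eta B$ has at least $\frac{127}{128}D|T|$ neighbors, and the edges are properly colored with $F$ colors.

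To obtain the coloring, start from the graph of [23] with at most $\xi B/2$ right vertices. Split these into vertices of degree at most $\lceil2D/\xi\rceil$, which adds at most $\xi B/2$ vertices and preserves expansion. Then color greedily.

The next lemma divides rows among competitors in proportion to their strengths.

**Lemma 1** *(Proportional sharing):* For every $\Delta$ and $\zeta>0$ there are an integer $L$, numbers $1<\mu\le\Omega$, and weights $\omega_{\ell i}\in[1,\Omega]$ for $\ell\in[L]$, $i\in[\Delta]$, such that

$$\#\{\ell:\ \omega_{\ell i}p_i\ge\mu\,\omega_{\ell j}p_j\text{ for all }j\ne i\}\ \ge\ L\left(\frac{p_i}{p_1+\dots+p_\Delta}-\zeta\right) \tag{4}$$

whenever $p_1,\dots,p_\Delta\ge0$ and $p_i>0$.

*Proof:* Given in Appendix A. ■

### B. Constants and base matrix

Fix $\kappa\in(0,1/2)$, $\varepsilon>0$ and an integer $g\ge4$. The other constants are chosen in the following order.

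1. Put $\xi=\min\{\varepsilon/12,(1-2\kappa)/6\}$ and $q=(2\kappa+4\xi)/(2\kappa+5\xi)$. Take an integer $R\ge2$ with $q^{R-1}\le\kappa/4$.
2. Take $D,F,\eta$ from Fact 2.
3. Take $\lambda>0$ with $8R\kappa^{-R}\lambda^2/\xi^2\le\eta/3$, and $\Delta$ from Fact 1. Put $V=\Delta^{2R}$.
4. Apply Lemma 1 with $\zeta=\xi/\Delta$. Put $\beta=1/(8g)$ and $\nu=\beta\ln\mu/\ln\Omega\in(0,\beta]$.

For a cell length $n$, define

$$b=\left\lceil\frac{(2\kappa+5\xi)n}{L}\right\rceil,\quad m=Lb,\quad \alpha=\frac{\ln\Omega}{\beta\ln n},\quad \gamma=2^{-1/\alpha},\quad w_{\ell i}=n^\beta\omega_{\ell i}^{1/\alpha}.$$

Then $n^\beta\le w_{\ell i}\le n^{2\beta}$ and $\mu^{1/\alpha}=n^\nu$. Moreover $\gamma\to0$ as $n\to\infty$.

**Lemma 2** *(Base matrix):* For arbitrarily large $n$ there exist

- a binary matrix $P$ with $n$ columns and at most $\xi n$ rows,
- binary $m\times n$ matrices $\Phi_1,\dots,\Phi_\Delta$, where $\Phi_i$ is a stack of $b\times n$ blocks $\Phi_{1i},\dots,\Phi_{Li}$,
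- $n\times n$ permutation matrices $S_1,\dots,S_F$,

with the following properties.

(a) If $Pz=0$, then $\|\Phi_{\ell i}z\|\le w_{\ell i}(\ln n)\|z\|$ for all $\ell,i$.

(b) If $Pz=0$ and $z\ne0$, then at most $(\|z\|_0+\xi n)/b$ pairs $(\ell,i)$ satisfy

$$\|\Phi_{\ell i}z\|\le n^{-\nu/2}w_{\ell i}\|z\|. \tag{5}$$

(c) The *base matrix*, formed by stacking $P$, $\sum_i\Phi_i$ and $\sum_jS_j$, has girth larger than $g$ after deletion of at most $\xi n$ columns.

*Proof:* Given in Appendix B. ■

We fix such an $n$, large enough that

$$m\le(2\kappa+6\xi)n\le n,\qquad \Delta\ln n\le n^{\nu/2},\qquad 120\gamma V\le1. \tag{6}$$

Everything chosen so far depends only on $\kappa,\varepsilon,g$. Only the number $B$ of cells, a large perfect square, will grow with $N$.

### C. The lifted matrix

Write $x\in\mathbb R^{Bn}$ as $(x_c)_{c\in[B]}$, where $x_c\in\mathbb R^n$ is the content of cell $c$.

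*Definition 2 (Lifted matrix):* The matrix $\tilde A$ takes three kinds of measurements.

- *Private rows:* $Px_c$ for each cell $c$.
- *Shared rows:* $\sum_i\Phi_ix_{\pi_i(r)}$ for each $r\in[B]$. We call $r$ a *hub*, and $\pi_1(r),\dots,\pi_\Delta(r)$ its cells.
- *Correction rows:* $(Ex)_a=\sum_{f\ni a}S_{j(f)}x_{c(f)}$ for each right vertex $a$ of the graph in Fact 2. The sum is over the edges $f$ at $a$, where $j(f)$ is the color of $f$ and $c(f)$ its left end.

There are at most $(2\kappa+8\xi)Bn$ rows.

**Lemma 3** *(Girth of the lift):* Delete from every cell the columns specified in Lemma 2(c). The remaining matrix is binary, has girth larger than $g$, and has row and column weights bounded independently of $B$.

*Proof:* Forgetting the index of the cell, hub or right vertex maps the Tanner graph to that of the reduced base matrix. This map is injective on the edges at each node, because the $\pi_i$ are permutations and the edge coloring is proper. Hence degrees are bounded by those of the base graph. A cycle maps to a closed non-backtracking walk of the same length, and such a walk contains a cycle. Its length therefore exceeds $g$. ■

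## III. Lifted LDPC Matrix for Compressed Sensing

### A. Local structure of the kernel

The first theorem is the row count described in the introduction.

**Theorem 1** *(Sharing inequality):* Let $z\in\mathbb R^{Bn}$, and put $p(c')=\|z_{c'}\|^\alpha$ for every cell $c'$. Suppose that $z$ is annihilated by the shared rows of every hub containing the cell $c$, and by the private rows of all cells of those hubs. Then

$$p(c)\le\frac{\|z_c\|_0+2\xi n}{m}\,(Qp)(c). \tag{7}$$

*Proof:* We may assume $z_c\ne0$. Fix $i$, let $r_i=\pi_i^{-1}(c)$, and apply Lemma 1 to the numbers $p(\pi_j(r_i))$, $j\in[\Delta]$. Their sum is $\Delta(Hp)(r_i)$. For each $\ell$ counted in (4), raising to the power $1/\alpha$ gives

$$w_{\ell j}\|z_{\pi_j(r_i)}\|\le n^{-\nu}w_{\ell i}\|z_c\|\qquad(j\ne i).$$

The rows of hub $r_i$ give $\Phi_{\ell i}z_c=-\sum_{j\ne i}\Phi_{\ell j}z_{\pi_j(r_i)}$. By Lemma 2(a) and (6),

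$$\|\Phi_{\ell i}z_c\|\le\Delta(\ln n)n^{-\nu}w_{\ell i}\|z_c\|\le n^{-\nu/2}w_{\ell i}\|z_c\|.$$

So $(\ell,i)$ satisfies (5) for $z_c$. Summing over $i$ and using Lemma 2(b),

$$bL\sum_{i=1}^\Delta\left(\frac{p(c)}{\Delta(Hp)(r_i)}-\frac\xi\Delta\right)\le\|z_c\|_0+\xi n.$$

The average of the numbers $(Hp)(r_i)$ is $(Qp)(c)$. By convexity of $1/t$, the left side is at least $m\,p(c)/(Qp)(c)-\xi m$. Since $m\le n$, (7) follows. ■

For the difference of two signals with at most $\kappa Bn$ nonzero entries each, the coefficient in (7) has mean below one. We exploit this inside a bounded neighborhood of $c$.

*Definition 3 (Window):* The window of $c$ is $W_c=\{c':Q^R(c,c')>0\}$. The matrix $A_c$ consists of the private rows of the cells in $W_c$, and the shared rows of the hubs whose cells all lie in $W_c$.

A window has at most $V$ cells. By symmetry of $Q$, each cell lies in at most $V$ windows, and so each row occurs in at most $V$ of the matrices $A_c$.

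*Definition 4 (Admissible vector):* A hub $r$ is *overloaded* by $x$ if $\frac1\Delta\sum_i\|x_{\pi_i(r)}\|_0>(\kappa+\xi)n$. Let $\chi_x$ be the indicator of the overloaded hubs. We call $x$ *admissible at $c$* if

$$\sum_{t=0}^{R-2}(Q^tH^{\mathsf T}\chi_x)(c)\le\kappa^R/8. \tag{8}$$

Admissibility depends only on the support, and is preserved when the support shrinks.

**Theorem 2** *(Local contraction):*

(a) If $\|x\|_0\le\kappa Bn$, then $x$ is admissible at all but at most $s=\lfloor\eta B/3\rfloor$ cells.

(b) Let $x$ and $x'$ be admissible at $c$. If $\operatorname{supp}z\subseteq\operatorname{supp}x\cup\operatorname{supp}x'$ and $A_cz=0$, then $\|z_c\|\le\gamma\|z\|$.

*Proof:* (a) The function $f(c)=\|x_c\|_0/n$ takes values in $[0,1]$ and has mean at most $\kappa$. By Fact 1, at most $\lambda^2B/\xi^2$ hubs are overloaded. The left side of (8), summed over $c$, is therefore at most $R\lambda^2B/\xi^2$. Markov's inequality and the choice of $\lambda$ give the claim.

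(b) Put $a(c')=(\|z_{c'}\|_0+2\xi n)/m$, $K=\operatorname{diag}(a)Q$ and $\chi=\chi_x+\chi_{x'}$. Theorem 1 applies at every cell reachable from $c$ in at most $R-1$ steps of $Q$. Iterating it gives

$$p(c)\le(K^Rp)(c)\le\|z\|^\alpha\,(K^R\mathbf 1)(c).$$

Entrywise, $a\le1/\kappa$ and $Ha\le q\mathbf 1+\chi/\kappa$. Consequently

$$K\mathbf 1=a,\qquad K\le Q/\kappa,\qquad Ka\le qa+\kappa^{-2}H^{\mathsf T}\chi.$$

By induction on $j\ge1$,

$$K^j\mathbf 1\le q^{j-1}a+\kappa^{-j}\sum_{t=0}^{j-2}Q^tH^{\mathsf T}\chi.$$

At the cell $c$ and for $j=R$, each of the two terms is at most $1/4$. Hence $\|z_c\|^\alpha\le\frac12\|z\|^\alpha$. ■

### B. The decoder

Apart from zero columns, the matrices $A_c$ have bounded size and bounded integer entries, so only finitely many can occur. We can thus fix an integer $\Lambda$, independent of $B$, such that every nonzero singular value of every column submatrix of every $A_c$ is at least $2/(\gamma\Lambda)$.

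Let $y^{(c)}$ and $y^E$ be the parts of $y$ belonging to $A_c$ and $E$. The operator $\mathcal T$ keeps the $s$ cells of largest Euclidean norm and sets the others to zero. For a vector $\rho$ indexed by the correction rows, $\mathcal M(\rho)_c$ is the coordinatewise median of the $D$ vectors $S_{j(f)}^{\mathsf T}\rho_{a(f)}$. Here $f$ runs over the edges at $c$, and $a(f)$ is the right end of $f$.

One iteration maps an estimate $\hat x$ to $x^+$ as follows.

1. *Local fit.* For each cell $c$, minimize
$$\|x'-\hat x_{W_c}\|^2+\Lambda^2\|A_cx'-y^{(c)}\|^2 \tag{9}$$
over the vectors $x'$ supported in $W_c$ and admissible at $c$. Set $v_c=x'_c$ for a minimizer $x'$.
2. *Correction.* Compute
$$u^0=\mathcal T(\hat x-v),\qquad u^1=\mathcal T\big(u^0+\mathcal M(y^E-E(v+u^0))\big),\qquad x^+=v+u^1.$$

Problem (9) is solved by one least-squares problem of bounded size for each of a bounded number of supports. The operator $\mathcal T$ is computed by linear-time selection. An iteration therefore uses $O(B)$ arithmetic operations and comparisons.

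For a vector made of blocks of length $n$, let $\|\cdot\|_*$ be the sum of the Euclidean norms of its blocks.

**Theorem 3** *(One iteration):* If $\|x\|_0\le\kappa Bn$ and $y=\tilde Ax+e$, then for every $\hat x$,

$$\|x^+-x\|_*\le\tfrac12\|\hat x-x\|_*+(\Lambda+8)\|e\|_1. \tag{10}$$

*Proof:* Given in Appendix C. ■

### C. Main result: recovery near the Singleton bound

**Theorem 4** *(Binary LDPC matrix):* Let $0<\kappa<1/2$, $\varepsilon>0$, and let $g\ge4$ be an integer. There are constants $C$ and $N_0$, depending only on $\kappa,\varepsilon,g$, such that the following holds for $N\ge N_0$ and $k=\lfloor\kappa N\rfloor$. One can construct, deterministically and in time polynomial in $N$, a matrix $A\in\{0,1\}^{M\times N}$ such that:

1. $M\le(2\kappa+\varepsilon)N$;
2. $A$ has girth larger than $g$, and at most $C$ ones in each row and column;
3. from $y=Ax+e$, a deterministic decoder computes iterates $x^t$ satisfying (3) for all $x\in\mathbb R^N$ and $e\in\mathbb R^M$, using at most $CN$ arithmetic operations and comparisons per iteration.

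*Proof:* The base matrix is a finite object independent of $N$, and is built into the algorithm. Let $n'\ge(1-\xi)n$ be its number of columns after the deletion in Lemma 2(c). Let $B$ be the least perfect square with $Bn'\ge N$. Form $A$ from any $N$ columns of the matrix in Lemma 3. This gives part 2.

For large $N$ we have $Bn\le(1+2\xi)N$. Hence

$$M\le(2\kappa+8\xi)(1+2\xi)N\le(2\kappa+12\xi)N,$$

which gives part 1.

Let $\bar x$ be a best $k$-term approximation of $x$, padded with zeros to length $Bn$. Then $\|\bar x\|_0\le\kappa Bn$ and $y=\tilde A\bar x+\bar e$. Here $\|\bar e\|_1\le\|e\|_1+C_1\sigma_k(x)_1$, where $C_1$ bounds the column weights. Starting from zero, Theorem 3 shows that the $t$-th iterate is within

$$2^{-t}\|\bar x\|_*+2(\Lambda+8)\|\bar e\|_1$$

of $\bar x$ in the norm $\|\cdot\|_*$. Let $x^t$ be its restriction to the $N$ retained columns. Since $\|\cdot\|_*\le\|\cdot\|_1\le\sqrt n\,\|\cdot\|_*$ and $n$ is constant, (3) follows. ■

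If $x$ is $k$-sparse and $e=0$, the iterates converge to $x$, so any $2k$ columns of $A$ are independent. Once $C2^{-t}\|x\|_1$ is below half the smallest nonzero magnitude in $x$, the $k$ largest entries of $x^t$ cover its support. One linear system then gives $x$ exactly.

Replacing the correction rows by dense ones gives stability in the Euclidean norm.

**Theorem 5** *(Euclidean stability):* Let $0<\kappa<1/2$ and $\varepsilon>0$. There is $C=C(\kappa,\varepsilon)$ such that, for all large $N$ and $k=\lfloor\kappa N\rfloor$, there is a real matrix $A$ with at most $(2\kappa+\varepsilon)N$ rows and operator norm at most $C$, together with a decoder using $O(N^2)$ operations per iteration, for which

$$\|x^t-x\|\le C\left(2^{-t}\|x\|+\sigma_k(x)_2+\|e\|\right)$$

for all $x$ and $e$.

*Proof:* Given in Appendix D. ■

## IV. Discussion

### A. The optimal threshold

Fix an undersampling ratio $\delta=M/N\in(0,1)$. Theorem 4 permits every fixed ratio $k/M<1/2$ for large $N$, and (2) excludes every ratio above $1/2$. The threshold for stable polynomial-time recovery of all sparse signals is therefore exactly $1/2$ at every $\delta$. Requiring binary entries, bounded weights and any fixed girth does not lower it.

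The result can also be read as one on real error-correcting codes, in the setting of [9]. The code $\ker A$ has rate at least $1-2\kappa-\varepsilon$. Suppose that a codeword suffers arbitrary errors in at most $\kappa N$ positions, together with a dense perturbation $h$. Applying the decoder to the syndrome recovers the codeword, in the limit, to within $C\|h\|_1$.

### B. Limitations

*First*, the constants are very large. The local fit is an exhaustive search over a window, and the cell length is chosen after all other parameters. The theorems say nothing about matrices of the sizes tested in [1], and no simulations are reported.

*Second*, $\kappa$ is fixed. Some dependence of $C$ on $\kappa$ is unavoidable, because a fixed approximation factor requires $\Omega(k\log(N/k))$ rows [24].

*Third*, the matrix is irregular and the decoder is designed for it. No claim is made for the regular matrices of [1], or for standard greedy decoders.

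## V. Conclusion

At linear sparsity, binary LDPC matrices of any fixed girth can use arbitrarily close to two measurements per nonzero entry. All sparse signals are then recovered stably, with a linear amount of work per iteration. Natural next questions are whether moderate degrees suffice, and how small the stability constant of a fast decoder can be as $\varepsilon\to0$.

## Appendix A: Proof of Lemma 1

Choose $\mu>1$ with $\mu^{-3}\ge1-\zeta/2$. Let $U_1,\dots,U_\Delta$ be independent and uniform on $(0,1)$, and let $X_j=-\ln U_j$. Among independent exponential variables, each is smallest with probability proportional to its rate. Therefore

$$\Pr\left[\frac{p_i}{X_i}\ge\mu^3\frac{p_j}{X_j}\text{ for all }j\ne i\right]=\frac{p_i}{p_i+\mu^3\sum_{j\ne i}p_j}\ge\frac{p_i}{\sum_jp_j}-\frac\zeta2.$$

Divide $(0,1)$ into $J$ equal intervals. Let $\tilde X_j$ be minus the logarithm of the midpoint of the interval containing $U_j$. As $J\to\infty$, $\tilde X_j/X_j\to1$ almost surely. For some $J$, chosen independently of $p$, all these ratios lie in $[1/\mu,\mu]$ with probability at least $1-\zeta/2$.

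When both events occur, $p_i/\tilde X_i\ge\mu\,p_j/\tilde X_j$ for all $j\ne i$. The vector $(1/\tilde X_j)_j$ takes $L=J^\Delta$ equally likely values. List them as $(\omega_{\ell j})_j$, multiply them by a common factor so that all entries are at least 1, and take $\Omega\ge\mu$ above all entries. ■

## Appendix B: Proof of Lemma 2

Put $\tau=\nu\xi/20$, and choose $\theta\in(1,2)$ with $1/\theta<1/2+\tau$. Choose an integer $d_1$ so large that $d_2=d_1\lceil1/\xi\rceil$ satisfies

$$d_1-3\ge3d_2^{\theta-1}+1.$$

Let $n\to\infty$ through multiples of $d_2$, and make the following independent choices.

- The rows of $P$ are the indicators of the parts of $d_1$ uniform ordered partitions of $[n]$ into sets of size $d_2$. There are $d_1n/d_2\le\xi n$ rows.
- Each entry of $\Phi_{\ell i}$ equals 1 with probability $w_{\ell i}^2/n\le n^{4\beta-1}$.
- Each $S_j$ is a uniform permutation matrix.

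We show that each property holds with probability tending to one.

**1) Kernel vectors of $P$ are spread out.** Fix a set of $t\le n/2$ columns, and reveal their $d_1t$ rows one at a time. Each repeats an earlier row with conditional probability at most $2td_2/n$. The probability that some set of $t$ columns meets fewer than $(d_1-3)t$ rows is thus at most

$$\binom nt2^{d_1t}\left(\frac{2td_2}n\right)^{3t}\le\left(C_2\frac{t^2}{n^2}\right)^t$$

for a constant $C_2$. Choose $\eta_0\in(0,1/4]$ with $4C_2\eta_0^2\le1/2$. The sum over $1\le t\le2\eta_0n$ tends to zero, since each term tends to zero and is at most $2^{-t}$. Assume from now on that no such set exists in this range.

Let $Pz=0$, and let $T$ index the $\lceil\eta_0n\rceil$ largest magnitudes in $z$. By Hall's theorem, each $i\in T$ can be assigned $d_1-3$ of its rows, with no row assigned twice. Each assigned row sums to zero on $z$, so Hölder's inequality gives

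$$|z_i|^\theta\le d_2^{\theta-1}\sum_{j\ne i\text{ in the row}}|z_j|^\theta.$$

Sum over all assigned rows. An index in $T$ appears on the right at most 3 times, and any other index at most $d_1$ times. Hence

$$(d_1-3)\|z_T\|_\theta^\theta\le d_2^{\theta-1}\left(3\|z_T\|_\theta^\theta+d_1\|z_{T^c}\|_\theta^\theta\right),$$

and so $\|z_T\|_\theta^\theta\le d_1d_2\|z_{T^c}\|_\theta^\theta$. It follows that

$$\|z\|\le\|z\|_\theta\le\big((1+d_1d_2)n\big)^{1/\theta}\min_{i\in T}|z_i|.$$

For large $n$, every $z\in\ker P$ therefore satisfies

$$\#\{i:|z_i|\ge n^{-1/2-\tau}\|z\|\}\ge\eta_0n. \tag{11}$$

**2) Property (a).** Write $w=w_{\ell i}$. The matrix Bernstein inequality [25], applied to the independent centered entries of $\Phi_{\ell i}$, gives

$$\Pr\big[\|\Phi_{\ell i}-\mathbb E\Phi_{\ell i}\|\ge t\big]\le2n\exp\left(-\frac{t^2/2}{w^2+t/3}\right).$$

For $t=w\ln n$ this tends to zero, and the number of blocks is constant. If $Pz=0$, the entries of $z$ sum to zero, so $(\mathbb E\Phi_{\ell i})z=0$. This proves (a).

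**3) Property (b).** We use the Kolmogorov–Rogozin inequality [26]. Write $\mathcal Q(X,t)=\sup_u\Pr[u\le X\le u+t]$. For independent $X_j$ and $0<t\le t'$, it states that

$$\mathcal Q\Big(\sum_jX_j,t'\Big)\le C_3\,\frac{t'}t\Big(\sum_j\big(1-\mathcal Q(X_j,t)\big)\Big)^{-1/2},$$

where $C_3$ is an absolute constant.

Condition on a matrix $P$ satisfying (11), and put $\varrho=n^{-\nu/2}$. Call a row $\phi$ of $\Phi_{\ell i}$ *quiet* at a unit vector $z'\in\ker P$ if

$$|\langle\phi,z'\rangle|\le\varrho(\ln n)^2w_{\ell i}/\sqrt n.$$

Take $X_j=\phi_jz'_j$, $t=\frac12n^{-1/2-\tau}$ and $t'=2\varrho(\ln n)^2w_{\ell i}/\sqrt n$. We have $t\le t'$ because $\varrho w_{\ell i}\ge1$. By (11), $\sum_j(1-\mathcal Q(X_j,t))\ge\eta_0w_{\ell i}^2$. A given row is thus quiet with probability $O(\varrho n^\tau\ln^2n)$, which for large $n$ is at most $\varrho n^{2\tau}\le1$.

For each $U\subseteq[n]$, fix a $\varrho$-net of the unit sphere of $\ker P\cap\mathbb R^U$ with at most $(3/\varrho)^{|U|}$ points. The matrices $\Phi_i$ have at most $\Delta n$ rows in total, and these rows are independent. The probability that, for some $U$, some point of its net has at least $|U|+\xi n/2$ quiet rows is at most

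$$\sum_U\left(\frac3\varrho\right)^{|U|}2^{\Delta n}\left(\varrho n^{2\tau}\right)^{|U|+\xi n/2}\le\left(6\cdot2^\Delta n^{4\tau-\nu\xi/4}\right)^n.$$

This tends to zero, as $4\tau=\nu\xi/5$. Assume that there is no such point, and that (a) holds.

Let $z\in\ker P$ be a unit vector with support $U$, and let $z'$ be a net point within distance $\varrho$. If $(\ell,i)$ satisfies (5), then (a), applied to $z-z'$, gives $\|\Phi_{\ell i}z'\|\le2\varrho w_{\ell i}\ln n$. All but at most $4n/\ln^2n$ rows of this block are then quiet at $z'$. If $h$ pairs satisfy (5), we obtain

$$hb-\frac{4L\Delta n}{\ln^2n}<|U|+\frac{\xi n}2.$$

For large $n$ this proves (b).

**4) Property (c).** Label each edge of the base graph by the matrix $P$, $\Phi_i$ or $S_j$ that produces it. For large $n$, any $j\le g$ specified labelled edges are all present with probability at most $n^{(4\beta-1)j}$. Indeed, conditionally on the preceding edges, an edge of $P$ has probability at most $2d_2/n$, and an edge of a permutation matrix at most $2/n$.

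There are $O(n^j)$ possible labelled cycles of length $j$, including $j=2$. The expected number of cycles of length at most $g$ is therefore $O(n^{4\beta g})=O(\sqrt n)$. With probability tending to one there are at most $\xi n$ of them. Delete one variable node from each. ■

## Appendix C: Proof of Theorem 3

Let $Z$ be the set of cells at which $x$ is not admissible. By Theorem 2(a), $|Z|\le s$. Put $\mathcal E=\|\hat x-x\|_*$.

**1) The local fit is accurate outside $Z$.** Let $c\notin Z$, and put

$$J_c=\|(\hat x-x)_{W_c}\|+\Lambda\|e^{(c)}\|.$$

The restriction $x_{W_c}$ is feasible in (9), with value at most $J_c^2$. For the minimizer $x'$, the difference $z=x'-x_{W_c}$ therefore satisfies

$$\|z\|\le2J_c,\qquad\|A_cz\|\le2J_c/\Lambda.$$

Let $z^\circ$ be the orthogonal projection of $z$ onto the vectors of $\ker A_c$ supported in $\operatorname{supp}z$. The choice of $\Lambda$ gives $\|z-z^\circ\|\le\gamma J_c$. Theorem 2(b) gives $\|z^\circ_c\|\le\gamma\|z^\circ\|\le2\gamma J_c$. Hence

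$$\|v_c-x_c\|\le3\gamma J_c\qquad(c\notin Z). \tag{12}$$

Put $u=x-v$ and $\mathcal R=\|u_{Z^c}\|_*$. Each cell and each row is involved in at most $V$ windows, so

$$\mathcal R\le3\gamma V(\mathcal E+\Lambda\|e\|_1). \tag{13}$$

**2) A bound for the median.** Let $T$ be a set of at most $\eta B$ cells. For $z$ supported on $T$ and any $h$, we claim that

$$\|\mathcal M(Ez+h)_T-z\|_*\le\frac1{16}\|z\|_*+\frac4D\|h\|_*. \tag{14}$$

Some two left vertices share a neighbor, so the expansion in Fact 2 forces $D\ge64$. Thus $\lceil D/128\rceil\le D/64$. By Hall's theorem, we can select all but at most $D/64$ of the edges at each cell of $T$, in such a way that the selected edges have distinct right ends.

For an edge $f$ at $c\in T$, let $\epsilon_f=S_{j(f)}^{\mathsf T}(Ez+h)_{a(f)}-z_c$. In each coordinate, at least $D/2$ of these errors are as large in magnitude as their median, and at least $D/4$ of those belong to selected edges. By the triangle inequality,

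$$\|\mathcal M(Ez+h)_c-z_c\|\le\frac4D\sum_{f\text{ selected at }c}\|\epsilon_f\|.$$

For a selected edge $f$, the norm $\|\epsilon_f\|$ is at most $\|h_{a(f)}\|$ plus the sum of $\|z_{c(f')}\|$ over the unselected edges $f'$ from $T$ to $a(f)$. When we sum over all selected edges, each right vertex and each unselected edge is counted at most once. The total is at most $\|h\|_*+(D/64)\|z\|_*$, which proves (14).

**3) The correction.** The operator $\mathcal T$ gives a best approximation supported on $s$ cells, and $u_Z$ is supported on at most $s$ cells. Therefore

$$\|u^0-u_Z\|_*\le2\|\hat x-v-u_Z\|_*\le2(\mathcal E+\mathcal R).$$

The argument of $\mathcal M$ in the decoder is

$$\rho=E(u_Z-u^0)+h,\qquad h=Eu_{Z^c}+e^E,\qquad\|h\|_*\le D\mathcal R+\|e\|_1.$$

Let $T$ be the union of $Z$ and the cells kept in $u^0$ and $u^1$. Then $|T|\le3s\le\eta B$, and $u^1$ is also a best approximation of $(u^0+\mathcal M(\rho))_T$ on $s$ cells. By (14),

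$$\|u^1-u_Z\|_*\le2\|\mathcal M(\rho)_T-(u_Z-u^0)\|_*\le\tfrac14(\mathcal E+\mathcal R)+8\mathcal R+8\|e\|_1.$$

Since $x^+-x=u^1-u$, we conclude that

$$\|x^+-x\|_*\le\tfrac14\mathcal E+10\mathcal R+8\|e\|_1.$$

By (13) and (6), $10\mathcal R\le\frac14(\mathcal E+\Lambda\|e\|_1)$. This proves (10). ■

## Appendix D: Proof of Theorem 5

Replace $E$ by a $\lfloor\xi Bn\rfloor\times Bn$ random sign matrix $G$ with normalized columns. By [27], there is $\eta>0$, depending only on $\xi$, such that $G$ has restricted isometry constant at most $1/16$ at order $\lfloor\eta Bn\rfloor$, with probability tending to one. Fix such a $G$, and use this $\eta$ in Section II-B. Splitting the columns into at most $\lceil2/\eta\rceil$ groups shows that $\|G\|\le C_4=\sqrt{2\lceil2/\eta\rceil}$.

In the decoder, replace $\mathcal M$ by $G^{\mathsf T}$. For $z$ supported on a set $T$ of at most $\eta B$ cells, the RIP gives

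$$\|(G^{\mathsf T}(Gz+h))_T-z\|\le\tfrac1{16}\|z\|+2\|h\|,$$

which takes the place of (14).

Now measure $\mathcal E$ and $\mathcal R$ in the Euclidean norm. Inequality (12) is unchanged, and summing squares gives $\mathcal R\le3\gamma\sqrt V(\mathcal E+\Lambda\|e\|)$. The operator $\mathcal T$ is also a best approximation in this norm. Step 3 of Appendix C, with $\|h\|\le C_4\mathcal R+\|e\|$, thus yields

$$\|x^+-x\|\le\tfrac14\mathcal E+(2+4C_4)\mathcal R+4\|e\|.$$

Neither $C_4$ nor $V$ depends on $n$, so we may require $12(2+4C_4)\gamma\sqrt V\le1$ in addition to (6). Then

$$\|x^+-x\|\le\tfrac12\mathcal E+(\Lambda+4)\|e\|.$$

The private and shared rows have bounded row and column sums, so the whole matrix has bounded operator norm. The tail of a general signal therefore adds $O(\sigma_k(x)_2)$ to the noise. Selecting $N$ columns and iterating as in the proof of Theorem 4 completes the proof. ■
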